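\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries Nearly optimal fixed orders for 2-coordinate descent\\ on least squares with zero-sum constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We ask how fast 2-coordinate descent with exact steps can be when its sequence of pairs is fixed before the data are seen.
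The setting is least squares with zero-sum constraint, which is also what remains of the zero-sum lasso once the signs of the variables are settled.
Let $n$ be the number of variables and let $\kappa\ge32$ bound the condition number, defined through the smallest non-zero singular value.
We prove that the best fixed sequence needs $n^{1+o(1)}(\kappa+\sqrt{n\kappa})$ steps to halve the error in the worst case, whereas the known guarantee for a cyclic order is $O(n^3\kappa)$.
The upper bound is attained by nested palindromes built around one pivot variable. Their existence is shown by the probabilistic method.
Random reshuffling with a fixed seed is worse for small $\kappa$: with high probability, its worst case is $n(\kappa+(n^2\kappa)^{1/3})$ up to logarithmic factors.
The same results hold for the Gauss--Seidel and Kaczmarz methods on consistent, possibly singular, systems.
For data-independent orders, this answers a question of Sun and Ye on the gap between deterministic and randomized coordinate descent.

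\section{Introduction}
Our starting point is the problem
\begin{equation}\label{prob}
\min\ f(x)=\frac12\norm{Ax-y}^2+\lambda\norm x_1
\qquad\text{subject to}\quad \sum_{i=1}^n x_i=0,
\end{equation}
with $A\in\R^{m\times n}$, $y\in\R^m$ and $\lambda\ge0$.
It arises in regression with compositional covariates~\cite{lin}.

Cristofari~\cite{cri23} solves~\eqref{prob} by exact minimizations over two variables.
Choosing the pair greedily requires the whole gradient.
His method therefore relies largely on the \emph{almost cyclic rule} of~\cite{cri19}, which selects a pivot and pairs it in turn with each variable estimated to be non-zero.
The order of these variables is left free, since convergence holds for every choice.

The speed, however, depends strongly on the order.
Subtracting the pivot column makes orthogonal columns correlated.
As a result, repeating one permutation can take $\Omega(n^2)$ sweeps to halve the error even for $A=I$ (Proposition~\ref{prop:identity}).
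This raises the question studied here: \emph{which order is best, and how good is it?}
We answer it, up to a factor $n^{o(1)}$, for $\lambda=0$.
This case also describes the final phase for $\lambda>0$, when no variable can change sign (Remark~\ref{rem:lasso}).

Let us recall what is known. With a fixed pivot, the method is ordinary coordinate descent on a convex quadratic.
If $\kappa$ bounds the condition number defined in~\eqref{kappa}, independent random indices halve the expected error in $O(n\kappa)$ steps~\cite{ll,sv}.
For the cyclic order, Sun and Ye~\cite{sy} showed that the bound $O(n^3\kappa)$ is tight for unconstrained quadratics. Symmetrizing the sweep does not remove this gap~\cite{xxs}.
Random permutations were analyzed in~\cite{kly,lw,oz,rpcd}, for a problem that is fixed before the permutations are drawn.
Orders adapted to a given matrix were considered in~\cite{oz}.
For the constrained case, linear rates for greedy and almost cyclic pair selection appear in~\cite{ramesh} and~\cite{safe}, respectively.

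Sun and Ye asked whether some deterministic coordinate method comes close to the randomized one, or whether a large lower bound holds for all of them~\cite[Section~1.3 of the arXiv version]{sy}.
To our knowledge, no data-independent deterministic order was known to improve on $n^3\kappa$ in the worst case.
Our results are in the two middle rows of the following table. They hold for large $n$ and $\kappa\ge32$.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Order & Steps to halve the error & Precision of the bound\\
\midrule
one permutation, repeated & $O(n^3\kappa)$ & see~\cite{sy}\\
reshuffling with a typical fixed seed & $n\bigl(\kappa+(n^2\kappa)^{1/3}\bigr)$ & tight up to $(\log n)^{O(1)}$\\
best fixed sequence of pairs & $n\bigl(\kappa+(n\kappa)^{1/2}\bigr)$ & tight up to $2^{O(\sqrt{\log n})}$\\
fresh random indices & $O(n\kappa)$ & in expectation~\cite{ll,sv}\\
\bottomrule
\end{tabular}
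\end{center}

Thus each alternative in the question of Sun and Ye occurs in its own range.
For $\kappa\ge n$, a single deterministic order matches the randomized bound, up to logarithms, on all problems at once.
For $\kappa\le n$, every fixed order loses a factor of order $\sqrt{n/\kappa}$, and this is essentially all that must be lost.
The lower bound allows arbitrary pairs, so using a pivot costs almost nothing.
We also give a weaker lower bound for deterministic pivot rules that adapt to the partial derivatives they have seen.

The upper bound has two ingredients.
The first is a sampling inequality that holds for all matrices simultaneously. It shows that a slow run is possible only if the residual oscillates strongly.
The second is a nested palindromic order, under which every oscillation is paid for by a decrease of the objective.
For the lower bounds, a few columns move the residual so that the other columns look almost optimal whenever they are visited.

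Section~\ref{sec:prel} rewrites pair steps as projections, and Section~\ref{sec:alg} defines the two orders.
Upper and lower bounds are proved in Sections~\ref{sec:conv} and~\ref{sec:lower}.
Section~\ref{sec:concl} discusses what remains open, and Appendix~\ref{app} proves the sampling inequality.

\section{Preliminaries and a slow example}\label{sec:prel}

\subsection{Notation}
The $i$th column of $A$ is $A^i$, the mean of the columns is $\bar A$, and $e_k$ is a coordinate vector.
The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.
Unless stated otherwise, $\lambda=0$.

Let $\cE=\operatorname{span}\{A^i-A^j\}$, which we assume non-zero, and define
\begin{equation}\label{kappa}
\kappa(A)=\frac{\max_{i,j}\norm{A^i-A^j}^2}{\sigma^2},
\qquad
\sigma^2=\min_{r\in\cE,\ \norm r=1}\ \sum_{i=1}^n\ip{A^i-\bar A}{r}^2.
\end{equation}
Here $\sigma$ is the smallest non-zero singular value of $A$ on the feasible subspace.
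If the columns outside a set of at most $n/2$ indices sum to zero, the Cauchy--Schwarz inequality gives
\begin{equation}\label{center}
\sum_i\ip{A^i-\bar A}r^2=\sum_i\ip{A^i}r^2-n\ip{\bar A}r^2\ge\frac12\sum_i\ip{A^i}r^2.
\end{equation}

A \emph{step} on a pair $(i,j)$, with $i\ne j$, minimizes $f$ along $e_i-e_j$.
A \emph{schedule} $\cS$ is an infinite sequence of pairs $(i_t,j_t)$.
We denote by $T_\cS(\kappa,\eps)$ the least $T$ such that its first $T$ steps give
\[
f(x^T)-f^*\le\eps\,\bigl(f(x^0)-f^*\bigr)
\]
for every $m$, every $A$ with $\kappa(A)\le\kappa$, every $y$ and every feasible $x^0$.
Throughout, $\kappa\ge1$, $0<\eps\le1/2$ and $\kappa_\eps=\kappa\ln(1/\eps)$.

\subsection{Steps as projections}
Let $x^*$ be optimal. We call $r=A(x-x^*)\in\cE$ the \emph{error vector} at $x$.
Since $Ax^*-y$ is orthogonal to $\cE$, we have $f(x)-f^*=\frac12\norm r^2$.
A step on $(i,j)$ acts as
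\[
r\ \longmapsto\ r-\ip ar\,a,\qquad a=\frac{A^i-A^j}{\norm{A^i-A^j}},
\]
where $a=0$ if the two columns coincide. We call $a$ the \emph{direction} of the step.

Fix a pivot $p$, let $a_i$ be the direction of $(i,p)$, and set $a_p=0$.
A sum of squared deviations is smallest around the mean. Hence $\kappa(A)\le\kappa$ implies
\begin{equation}\label{frame}
\sum_{i=1}^n\ip{a_i}r^2\ \ge\ \frac{\norm r^2}{\kappa},\qquad\forall r\in\cE.
\end{equation}

\begin{remark}\label{rem:gs}
Our upper bounds use only~\eqref{frame}.
They therefore hold for the Kaczmarz method on a consistent system with unit rows $a_i$, and for the Gauss--Seidel method on a consistent positive semidefinite system with matrix $Q_{ij}=\ip{a_i}{a_j}$.
In both cases, $1/\kappa$ is a lower bound on the smallest non-zero eigenvalue of $Q$.
Conversely, applying our lower bounds to a pivot schedule gives hard vectors $a_i$ for these methods. Any zero vector among them can be replaced by a unit vector in a new orthogonal direction.
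\end{remark}

\begin{remark}\label{rem:lasso}
Let $\lambda>0$ and restrict~\eqref{prob} to a working set.
Suppose that no working variable vanishes on the feasible level set of $x^0$.
On that set, $f(x)=f^*+\frac12\norm{A(x-x^*)}^2$, where $x^*$ solves the restricted problem.
The steps are then the projections above, and our upper bounds apply to the working set.
We do not claim them for runs in which signs change.

Our lower bounds for schedules persist for every $\lambda>0$.
They are strict inequalities for finitely many steps from $x^0=0$.
The residuals and $f^*$ are continuous at $\lambda=0$, so the inequalities hold for small $\lambda$, and we can then scale $y$ and $\lambda$ by a common factor.
\end{remark}

\subsection{A comparison lemma}
To show that a run is slow, it is enough to exhibit a slow run with inexact steps.

\begin{lemma}\label{lem:compare}
Let $r_0,\dots,r_T$ be the error vectors produced by steps with directions $g_1,\dots,g_T$.
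Suppose that $\tilde r_0=r_0$ and that $\tilde r_t-\tilde r_{t-1}$ is a multiple of $g_t$ for every $t$. Then
\[
\norm{r_T-\tilde r_T}^2\le\sum_{t=1}^T\ip{g_t}{\tilde r_t}^2.
\]
In particular, if $\norm{\tilde r_T}=\norm{r_0}>0$ and the sum is at most $\norm{r_0}^2/16$, the error is not halved.
\end{lemma}

\begin{proof}
Put $P_t=I-g_tg_t^T$. Since $P_t\tilde r_t=P_t\tilde r_{t-1}$,
\[
r_t-\tilde r_t=P_t(r_{t-1}-\tilde r_{t-1})-\ip{g_t}{\tilde r_t}\,g_t.
\]
The two terms are orthogonal, so the inequality follows by induction.
Under the additional assumptions, it gives $\norm{r_T}^2\ge\frac9{16}\norm{r_0}^2$.
\end{proof}

\begin{proposition}\label{prop:identity}
Let $n\ge3$ and $A=I$, so that $\kappa(A)=2$.
If the pairs $(1,n),\dots,(n-1,n)$ are repeated cyclically, then for some $y$ more than $n^3/640$ steps are needed to halve the error from $x^0=0$.
\end{proposition}

\begin{proof}
Let $r_0=-y$ have entries $\cos(2\pi i/n)$, so that $r_0\in\cE$ and $\norm{r_0}^2=n/2$.
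Obtain $\tilde r_t$ by swapping the two entries of the current pair.
Each sweep shifts the entries cyclically, and two swapped entries differ by at most $2\pi/n$.
The sum in Lemma~\ref{lem:compare} is thus at most $2\pi^2T/n^2$, which does not exceed $n/32$ for $T\le n^3/640$.
\end{proof}

\section{The algorithm}\label{sec:alg}
We describe two ways of turning the same random data into a schedule. For $n\ge2$, set
\[
d=\bigl\lceil\sqrt{6\log_2n}\,\bigr\rceil,\qquad b=2^d,\qquad N=b^d\ge n^6,\qquad \ell=\log_2(2N)=O(\log n).
\]
A \emph{placement} is a map $\tau\colon\{1,\dots,n\}\to\{1,\dots,N\}$, and we call $\tau(i)$ the \emph{slot} of $i$.
For a slot $s$, let $W(\{s\})$ be the word that lists the indices placed in $s$, in increasing order.
If $\tau$ is injective, this word has at most one letter.
To \emph{execute} a word means to take a step on $(i,p)$ for each of its letters $i\ne p$.

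\subsection{Strategy Shuffle}
The sweep associated with $\tau$ is $W(\{1\})\,W(\{2\})\cdots W(\{N\})$.
For a uniformly random injective placement, this is an almost cyclic sweep in a uniformly random order.

\subsection{Strategy Mirror}
Split the $N$ slots recursively into $b$ equal intervals, which gives a tree of depth $d$.
For an interval $J$ with children $J_1,\dots,J_b$, define
\begin{equation}\label{mirror}
W(J)=W(J_1)\cdots W(J_b)\ W(J_b)\cdots W(J_1).
\end{equation}
The sweep associated with $\tau$ is the word of the root, which has $2^dn$ letters.
Empty intervals need not be expanded.
As an illustration, two levels with two children each turn $1234$ into $1221\,3443\,3443\,1221$.

\subsection{Fixing the schedule}
The placements are drawn once, knowing only $n$, and are then used for every problem. The complete scheme is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Almost cyclic descent with a fixed order}\label{alg}
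\begin{algorithmic}[1]
\STATE \textbf{Once for each $n$:} draw independent uniform placements $\tau^1,\dots,\tau^{2n}$
\STATE \textbf{Input:} a problem, a feasible point, a pivot $p$ and one of the two strategies
\FOR{$\rho=1,\dots,n,\ 1,\dots,n,\ \dots$}
\STATE execute the sweep of $\tau^{2\rho-1}$ and then the sweep of $\tau^{2\rho}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call one execution of line~4 a \emph{round of type $\rho$}.

\section{Convergence analysis}\label{sec:conv}
Number the slots of a round from $1$ to $2N$.
In a round of type $\rho$, index $i$ occupies the slots
\[
s_{\rho i}=\tau^{2\rho-1}(i)\qquad\text{and}\qquad s'_{\rho i}=N+\tau^{2\rho}(i).
\]
We measure the oscillation of the error vector by its Haar coefficients.
For each dyadic interval $J\subseteq\{1,\dots,2N\}$ with $|J|\ge2$, let $h_J$ equal $1$ on the left half of $J$, $-1$ on its right half and $0$ elsewhere.
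These intervals form $\ell$ levels, according to their length.
For a family of vectors $v=(v_J)$, put
\[
v(s)=\sum_Jh_J(s)\,v_J,\qquad
\norm v^2=\sum_J\norm{v_J}^2,\qquad
X(v)=\frac1{2N}\sum_{s=1}^{2N}\sum_{i=1}^n\ip{a_i}{v(s)}^2.
\]
The next proposition contains everything that we need from the random draw.
A matrix may be badly suited to some rounds, but the total defect is nearly linear in $n$.

\begin{proposition}\label{prop:good}
With probability at least $1-1/n$, all placements are injective and have the following property.
For all vectors $a_1,\dots,a_n$ of norm at most one, in any Euclidean space, there are numbers $\Lambda_\rho\ge1$ with
\begin{equation}\label{budget}
\sum_{\rho=1}^n\Lambda_\rho\le Cn\ell^4
\end{equation}
such that, for every $\rho$ and every family $v$,
\begin{align}
X(v)&\le C\sum_i\ip{a_i}{v(s_{\rho i})-v(s'_{\rho i})}^2+\Lambda_\rho\norm v^2,\label{samp1}\\
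\sum_i\Bigl(\ip{a_i}{v(s_{\rho i})}^2+\ip{a_i}{v(s'_{\rho i})}^2\Bigr)&\le C\,X(v)+\Lambda_\rho\norm v^2.\label{samp2}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app}.
In the rest of this section the placements have this property, and all arguments are deterministic.

Consider one round and omit the subscript $\rho$.
Let $r^-$ and $r^+$ be the error vectors before and after it, and put $\Delta=\norm{r^-}^2-\norm{r^+}^2$.
Let $z(s)$ be the error vector just after the \emph{first} execution in this round of the word of slot $s$, even if that word is empty.
Under both strategies, first executions occur in increasing order of $s$.
Hence $\norm{z(s)}$ is non-increasing and lies between $\norm{r^+}$ and $\norm{r^-}$.
Since the steps are exact,
\begin{equation}\label{zero}
\ip{a_i}{z(s_i)}=\ip{a_i}{z(s'_i)}=0,\qquad i=1,\dots,n.
\end{equation}
The Haar expansion of $z$ is $z(s)=\bar z+v(s)$, where $\bar z\in\cE$ is the mean of $z$ and
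\begin{equation}\label{haar}
v_J=\frac1{|J|}\sum_{s\text{ in the left half of }J}\Bigl(z(s)-z\bigl(s+|J|/2\bigr)\Bigr).
\end{equation}
Define
\[
V=\norm v^2,\qquad
Z=\sum_{i=1}^n\Bigl(\ \sum_{J\ni s_i}\ip{a_i}{v_J}^2+\sum_{J\ni s'_i}\ip{a_i}{v_J}^2\Bigr).
\]
We first show that a large error forces a large oscillation $V$.

\begin{lemma}\label{lem:osc}
Under both strategies, $Z\le C\Lambda V$ and $\norm{r^+}^2\le C\kappa\ell\Lambda V$.
\end{lemma}

\begin{proof}
By~\eqref{zero}, the sum in~\eqref{samp1} vanishes, so $X(v)\le\Lambda V$.
Let $v^j$ keep the coefficients of level $j$ and set the others to zero.
The Haar functions are orthogonal, so $\sum_jX(v^j)=X(v)$.
Applying~\eqref{samp2} to each $v^j$ and summing gives
\[
Z\le CX(v)+\Lambda V\le C\Lambda V.
\]
Again by~\eqref{zero}, $\ip{a_i}{\bar z}=-\sum_{J\ni s_i}h_J(s_i)\ip{a_i}{v_J}$, and this sum has $\ell$ terms.
With~\eqref{frame} we obtain
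\[
\norm{\bar z}^2\le\kappa\sum_i\ip{a_i}{\bar z}^2\le\kappa\ell Z.
\]
Finally,
\[
\norm{r^+}^2\le\frac1{2N}\sum_s\norm{z(s)}^2
=\norm{\bar z}^2+\sum_J\frac{|J|}{2N}\norm{v_J}^2\le\kappa\ell Z+V.\qedhere
\]
\end{proof}

Next we bound the oscillation by the decrease $\Delta$. This is where the two strategies differ.

\begin{lemma}\label{lem:shuffle}
Under Strategy Shuffle, $V\le C\ell\Lambda\Delta$.
\end{lemma}

\begin{proof}
If slot $s$ holds an index $i(s)$, its step adds $\xi_sa_{i(s)}$ to the error vector, where we take $\xi_s=0$ if $a_{i(s)}=0$.
By Pythagoras' theorem, $\sum_s\xi_s^2=\Delta$.
By~\eqref{haar}, $v_J$ is a combination of the increments $\xi_sa_{i(s)}$ over the occupied slots of $J$, with coefficients of absolute value at most one. Thus
\[
\norm{v_J}^2\le\sum_{s\in J\text{ occupied}}|\xi_s|\,|\ip{a_{i(s)}}{v_J}|.
\]
Each slot lies in $\ell$ intervals. Summing over $J$ and using Lemma~\ref{lem:osc}, we get
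$V\le\sqrt{\ell\Delta Z}\le\sqrt{C\ell\Delta\Lambda V}$.
\end{proof}

\begin{lemma}\label{lem:mirror}
Under Strategy Mirror, $V\le bd\,\ell\,\Delta$.
\end{lemma}

\begin{proof}
By induction, every word $W(J)$ is a palindrome.
The second half of~\eqref{mirror} is therefore the reverse of the first half.
So the word acts on the error vector by a matrix $M=P^TP$, where $P$ is a product of orthogonal projections.
The word of a single slot acts as a projection or as the identity.
In all cases $0\preceq M\preceq I$. It follows that $(I-M)^2\preceq I-M^2$, that is,
\begin{equation}\label{firm}
\norm{r-Mr}^2\le\norm r^2-\norm{Mr}^2.
\end{equation}

Let $s<t$. The steps leading from $z(s)$ to $z(t)$ form a concatenation of at most $3bd$ words of the tree.
Indeed, going up from $s$ completes at most $2b$ words at each level, and going down to $t$ executes at most $b$ words at each level.
This also holds if $s$ and $t$ belong to different sweeps of the round.
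From~\eqref{firm} and the Cauchy--Schwarz inequality,
\[
\norm{z(s)-z(t)}^2\le3bd\,\bigl(\norm{z(s)}^2-\norm{z(t)}^2\bigr).
\]
Now let $J$ be a dyadic interval. By~\eqref{haar}, $v_J$ is half of an average of such differences, so
\[
\norm{v_J}^2\le bd\,\bigl(\norm{z(\min J)}^2-\norm{z(\max J)}^2\bigr).
\]
The intervals of one level are disjoint, so each level contributes at most $bd\,\Delta$ to $V$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\lambda=0$. With probability at least $1-1/n$ over the initial draw, the schedules of Algorithm~\ref{alg} satisfy, for every pivot, every $\kappa\ge1$ and every $\eps\in(0,1/2]$,
\begin{align*}
T_{\rm Mirror}(\kappa,\eps)&\le 2^{C\sqrt{\log n}}\;n\,\bigl(\kappa_\eps+\sqrt{n\kappa_\eps}\,\bigr),\\
T_{\rm Shuffle}(\kappa,\eps)&\le C(\log n)^{10}\,n\,\bigl(\kappa_\eps+(n^2\kappa_\eps)^{1/3}\bigr).
\end{align*}
\end{theorem}

\begin{proof}
The three lemmas show that every round satisfies $\norm{r^+}^2\le B\Delta$, where
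\[
B=C\kappa\,bd\,\ell^2\Lambda\quad\text{(Mirror)},\qquad
B=C\kappa\,\ell^2\Lambda^2\quad\text{(Shuffle)}.
\]
We may take $B\ge1$, and then $\norm{r^+}^2\le(1+1/B)^{-1}\norm{r^-}^2\le e^{-1/(2B)}\norm{r^-}^2$.

By~\eqref{budget} and periodicity, the numbers $\Lambda$ of the first $R$ rounds sum to at most $C\ell^4(n+R)$.
Apply Jensen's inequality to $1/\Lambda$ and to $1/\Lambda^2$.
After $R$ rounds, the error has been multiplied by at most
\[
\exp\Bigl(-\frac{cR^2}{\kappa\,bd\,\ell^6(n+R)}\Bigr)\quad\text{(Mirror)},\qquad
\exp\Bigl(-\frac{cR^3}{\kappa\,\ell^{10}(n+R)^2}\Bigr)\quad\text{(Shuffle)}.
\]
A round has at most $2^{d+1}n$ steps in the first case and at most $2n$ in the second.
Since $b=2^d=2^{O(\sqrt{\log n})}$, solving for $R$ proves both bounds.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, $n$ exceeds a sufficiently large absolute constant.
All hard instances have fewer rows than columns and start from $x^0=0$.
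We begin with the term that is also present in the randomized bound.

\begin{lemma}\label{lem:two}
For every schedule and every $\kappa\ge32$, we have $T_\cS(\kappa,\eps)\ge n\kappa_\eps/128$.
\end{lemma}

\begin{proof}
Among the first $T$ steps, at most $4T/n$ involve one of the two least used indices.
Give these indices the columns $(\pm\cos\theta,\sin\theta)$, where $\theta$ is acute and $\sin^2\theta=4/\kappa$. Let all other columns be zero.
By~\eqref{center}, $\sigma^2\ge\sin^2\theta$, so $\kappa(A)\le\kappa$.

The non-zero directions span three lines, with mutual angles at most $2\theta$.
Starting from $r_0=(0,1)$, the error vector is always orthogonal to one of these lines.
A step with non-zero direction thus multiplies $\norm r^2$ by at least $\cos^22\theta\ge1-16/\kappa\ge e^{-32/\kappa}$.
After $T$ steps the total factor is at least $e^{-128T/(n\kappa)}$.
\end{proof}

\subsection{Hiding the error from a schedule}
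The next lemma is the common part of our two main lower bounds.
A small set $\cD$ of indices moves a unit vector $w_t$ through many directions.
This motion conceals a much larger error component from the other indices.

\begin{lemma}\label{lem:hide}
Let $\kappa\ge32$ and consider $T$ steps $(i_t,j_t)$.
Let $\cD$ be a set of at most $n/4$ indices and let $q\le n/16$.
Let $v_1,\dots,v_n\in\R^q$ have norm $0$ or $1$, with $v_i=0$ for $i\notin\cD$.
Let $w_0,\dots,w_T\in\R^q$ be unit vectors whose entries sum to one. Assume the following.
\begin{enumerate}[label=(\roman*)]
\item If $w_t\ne w_{t-1}$, then $i_t,j_t\in\cD$ and $w_t-w_{t-1}$ is a multiple of $v_{i_t}-v_{j_t}$.
\item If $v_{i_t}$ and $v_{j_t}$ are both non-zero, then $\norm{v_{i_t}-v_{j_t}}\ge1$.
\item For each coordinate $k$, the set $B_k$ of indices used in steps $t$ with $(w_t)_k\ne0$ has at most $n/8$ elements.
\item The quantity $E=\sum_t\ip{v_{i_t}-v_{j_t}}{w_t}^2$ satisfies $qE\le2^{-14}n\kappa$.
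\end{enumerate}
Then these steps fail to halve the error on some problem with $\kappa(A)\le\kappa$.
\end{lemma}

\begin{proof}
Put $H=\sqrt{n\kappa/(256q)}\ge1$ and $\eta=1/(4\sqrt q)$. We define columns in $\R\times\R^q$.
\begin{itemize}
\item For $i\in\cD$, let $A^i=(0,v_i)$.
\item For each coordinate $k$, choose a distinct index outside $\cD\cup B_k$ and give it the column $(0,e_k/2)$.
\item Split the remaining indices into groups $G_+$ and $G_-$ of equal size, which is at least $n/4$. A leftover index gets a zero column. For $i\in G_\pm$, let $A^i=\pm\eta\,(1/H,u_i)$.
\end{itemize}
To define $u_i$, let $\pi_k\le1/2$ be the fraction of the group of $i$ that lies in $B_k$, and set
\[
(u_i)_k=\begin{cases}-1,&i\in B_k,\\ \pi_k/(1-\pi_k),&i\notin B_k.\end{cases}
\]
The vectors $u_i$ sum to zero within each group, so the columns of $G_+\cup G_-$ sum to zero.
Every column outside $\cD$ has norm at most $1/2$.

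For $r=(s,w)$, the last two kinds of columns give
\[
\sum_i\ip{A^i}r^2\ \ge\ \frac{\norm w^2}4+\frac n2\,\frac{\eta^2s^2}{H^2}
\ =\ \frac{\norm w^2}4+\frac{8s^2}{\kappa}\ \ge\ \frac8\kappa\norm r^2.
\]
By~\eqref{center}, $\cE$ is the whole space and $\sigma^2\ge4/\kappa$.
All columns have norm at most one, so $\kappa(A)\le\kappa$.

Set $\tilde r_t=(H,w_t)$ and $y=-\tilde r_0$. By~(i), Lemma~\ref{lem:compare} applies.
If $i\in G_\pm$ is used in step $t$, then $(u_i)_k=-1$ whenever $(w_t)_k\ne0$. Hence
\[
\ip{A^i}{\tilde r_t}=\pm\eta\Bigl(1-\sum_k(w_t)_k\Bigr)=0.
\]
The column $(0,e_k/2)$ is also orthogonal to $\tilde r_t$ whenever it is used, because its index is outside $B_k$.
Therefore
\[
\ip{A^{i_t}-A^{j_t}}{\tilde r_t}=\ip{v_{i_t}-v_{j_t}}{w_t}.
\]
If this number is non-zero, one of the two columns has norm one.
Their distance is then at least $1/2$, either by~(ii) or because the other has norm at most $1/2$.
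The sum in Lemma~\ref{lem:compare} is thus at most $4E$, and $4E\le H^2/16$ by~(iv).
Since $\norm{\tilde r_T}=\norm{\tilde r_0}\ge H$, the error is not halved.
\end{proof}

\subsection{Arbitrary schedules}
We use Haxell's theorem~\cite{haxell}: if the vertices of a graph with maximum degree at most $D\ge1$ are partitioned into classes of size at least $2D$, then some independent set contains one vertex from each class.

\begin{theorem}\label{th:lower}
For all sufficiently large $n$, every schedule $\cS$, every $\kappa\ge32$ and every $\eps\in(0,1/2]$,
\[
T_\cS(\kappa,\eps)\ \ge\ c\,n\bigl(\kappa_\eps+\sqrt{n\kappa}\,\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two}, we may assume $\kappa\le n$.
It suffices to apply Lemma~\ref{lem:hide} with $T=nR$ and $R=\lfloor c_0\sqrt{n\kappa}\rfloor$, where $c_0$ is a small constant. Note that $1\le R\le c_0n$.

Cut the $T$ steps into consecutive epochs, closing an epoch as soon as it has used at least $n/20$ distinct indices.
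Each epoch uses at most $n/20+2$ indices.
The number $K$ of complete epochs is at most $40R$.
Let $T_k$ be the length of epoch $k$, where $T_0=0$ and epoch $K+1$ is the possibly empty remainder.

For $1\le k\le K$, call $(k,i)$ a \emph{candidate} if $i$ is used in epoch $k$ and
\begin{itemize}
\item $i$ is used in at most $200R$ of the $T$ steps;
\item $i$ is used in at most $200(T_{k-1}+T_k+T_{k+1})/n$ steps of the epochs $k-1$, $k$ and $k+1$.
\end{itemize}
Each condition excludes at most $n/100$ indices, so every complete epoch has at least $3n/100$ candidates.
The \emph{partner} of $(k,i)$ is the other index in the first step of epoch $k$ that uses $i$.

Join two candidates of different epochs if they have the same index, or if the index of one is the partner of the other.
By the first condition, the degree is at most $K+K+200R\le280R$.
For small $c_0$, Haxell's theorem gives pairwise non-adjacent candidates $(k,\alpha_k)$, $k=1,\dots,K$.
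The indices $\alpha_k$ are distinct, and none of them is the partner of a chosen candidate.

Let $\cD$ consist of the $\alpha_k$ and their partners.
Take $q=K+1$, with coordinate vectors $e_0,\dots,e_K$.
Let $t_k$ be the first step of epoch $k$ that uses $\alpha_k$, and put $t_0=0$ and $t_{K+1}=T+1$. Define
\[
v_{\alpha_k}=\frac{e_k-e_{k-1}}{\sqrt2},\qquad
w_t=e_k\quad\text{for }t_k\le t<t_{k+1},
\]
and let all other $v_i$ be zero.
The bounds on $|\cD|$ and $q$ hold for small $c_0$, and conditions~(i) and~(ii) hold by construction.
The set $B_k$ is covered by the epochs $k$ and $k+1$, so $|B_k|\le n/10+4\le n/8$.

Finally, $\ip{v_{\alpha_k}}{w_t}$ vanishes outside the epochs $k-1$, $k$ and $k+1$.
By the second condition, $E$ has at most $600R$ non-zero terms, each at most $2$.
Hence $qE\le41\cdot1200\,R^2$, and~(iv) holds for small $c_0$.
\end{proof}

Together with Theorem~\ref{th:upper}, this gives our main result.

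\begin{corollary}
For $\lambda=0$, as $n\to\infty$ and uniformly in $\kappa\ge32$,
\[
\min_{\cS}\ T_\cS(\kappa,1/2)=n^{1+o(1)}\bigl(\kappa+\sqrt{n\kappa}\,\bigr).
\]
The upper bound is attained by one pivot schedule that depends only on $n$.
\end{corollary}

\subsection{Reshuffling with a fixed seed}
In the last proof, $w_t$ jumped to each new direction in one step.
If indices are not revisited soon, it can instead be turned gradually, at a much smaller cost.
Turning a vector by many nearby projections is a classical device; see, e.g.,~\cite{kp}.

\begin{theorem}\label{th:seed}
Let $n$ be sufficiently large and fix the pivot.
With probability at least $1-1/n$ over the initial draw, for every $\kappa\ge32$ and every $\eps\in(0,1/2]$,
\[
T_{\rm Shuffle}(\kappa,\eps)\ \ge\ c\,n\bigl(\kappa_\eps+(n^2\kappa)^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
With probability at least $1-n^3/N\ge1-n^{-3}$, all placements are injective.
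Given this, the first $2n$ sweeps are independent uniform permutations of the non-pivot indices.
Cut each sweep into $20$ windows whose lengths differ by at most one.
Adjacent windows of one sweep share no non-pivot index.
Across two consecutive sweeps, the overlap of adjacent windows is hypergeometric with mean $n/400+O(1)$.
By Hoeffding's inequality, it exceeds $n/50$ with probability at most $e^{-cn}$.
So, with the stated probability, every window has at least $n/40$ indices that occur in neither adjacent window.

By Lemma~\ref{lem:two}, we may assume $\kappa\le n$.
Consider the first $R=\lfloor c_0(n^2\kappa)^{1/3}\rfloor$ sweeps, where $c_0$ is small. They contain $K=20R$ windows.
From each window choose $\nu=\lfloor n/(80K)\rfloor\ge1$ of the indices just described, never choosing an index twice.
Let $\cD$ consist of the chosen indices and the pivot.

Take $q=2K+1$, with coordinate vectors $e_0,\dots,e_K,e'_1,\dots,e'_K$.
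Every point of the circle through $e_{k-1}$, $e_k$ and $e'_k$ is a unit vector whose entries sum to one.
The shorter arc from $e_{k-1}$ to $e_k$ has length less than $2$.
Divide it equally by points $\zeta_0=e_{k-1},\zeta_1,\dots,\zeta_\nu=e_k$.
To the $j$th chosen index $i$ of window $k$, in order of visit, assign
\[
v_i=\frac{\zeta_j-\zeta_{j-1}}{\norm{\zeta_j-\zeta_{j-1}}}.
\]
All other $v_i$ are zero.
Start from $w_0=e_0$. Let $w_t$ move from $\zeta_{j-1}$ to $\zeta_j$ when this index is used in window $k$, and keep it constant otherwise.

Conditions~(i) and~(ii) of Lemma~\ref{lem:hide} hold.
Each coordinate of $w_t$ is non-zero in at most two windows, which gives~(iii).
At the step just described, $\ip{v_i}{w_t}=\frac12\norm{\zeta_j-\zeta_{j-1}}\le1/\nu$.
Every other use of $i$ is in a window $k'$ with $|k'-k|\ge2$, where $v_i$ and $w_t$ have disjoint supports.
Hence $E\le K/\nu$ and $qE\le CR^3/n$, which gives~(iv) for small $c_0$.
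\end{proof}

\subsection{Adaptive deterministic rules}
A polynomial gap with the randomized bound remains, for $\kappa$ polynomially smaller than $\sqrt n$, if the order may depend on observed derivatives.
We use the classical chain quadratic~\cite{nesterov}, with repeated columns in hidden positions.

\begin{proposition}\label{prop:adaptive}
Let $n$ be sufficiently large, let $1\le\kappa\le n$, and fix the pivot $p$.
Consider a deterministic rule that accesses $A$ only as follows.
At each iteration it chooses $i\ne p$, observes $\nabla_if(x)-\nabla_pf(x)$, and may take the step on $(i,p)$.
On some problem with $\lambda=0$ and $\kappa(A)\le\kappa$, it needs at least $cn(n\kappa)^{1/3}$ iterations to halve the error.
\end{proposition}

\begin{proof}
Let $R=\lfloor(n\kappa)^{1/3}/16\rfloor$ and $g=\lfloor n/(12R)\rfloor$.
For $1\le k<6R$, class $k$ will consist of $g$ copies of $(e_k-e_{k+1})/\sqrt2$.
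The pivot column is zero.
The other columns are $e_0$ and $-e_0$ in equal numbers, with one more zero column if parity requires it.
The Laplacian of a path on $6R$ vertices has smallest non-zero eigenvalue at least $1/(9R^2)$.
By~\eqref{center}, $\sigma^2\ge g/(36R^2)\ge n/(864R^3)$, so $\kappa(A)\le\kappa$ wherever the classes are placed.

Take $y=-(e_1+\dots+e_{3R})/(3R)$.
The entries $1,\dots,6R$ of $Ax-y$ always sum to one, and $f(0)=1/(6R)$ and $f^*=1/(12R)$.
While $Ax-y$ is supported on $\{1,\dots,4R-1\}$, we have $f(x)>1/(8R)$, so the error is not halved.

Place the classes $1,\dots,3R-1$ arbitrarily.
Then run phases $k=3R-1,\dots,4R-2$, each with $\lfloor n/4\rfloor$ iterations.
In phase $k$ the classes up to $k$ have been placed, and we answer zero for every unassigned index.
The residual is therefore supported on $\{1,\dots,k+1\}$.
At the end of the phase, place class $k+1$ on unassigned indices that were not examined during it. At least $n/4-1\ge g$ such indices exist.
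Their derivatives were zero in all earlier phases, so the answers are consistent.
After the last phase, place the remaining columns arbitrarily. Their derivatives were zero throughout.
Thus $R\lfloor n/4\rfloor$ iterations do not suffice.
\end{proof}

\section{Conclusions}\label{sec:concl}
For least squares with zero-sum constraint, we determined the worst-case cost of the best data-independent pair schedule up to a factor $n^{o(1)}$.
The pivot structure of the almost cyclic rule is enough to attain it.
Repeating one permutation is far from optimal.
Reshuffling with a fixed seed is nearly optimal for $\kappa\ge n$, but loses a factor $n^{1/6-o(1)}$ to nested palindromes when $\kappa$ is bounded.

These are worst-case results. The factor $2^{O(\sqrt{\log n})}$ is large at practical sizes, and we do not claim a gain on typical data.
It remains open to construct a good schedule explicitly and to close the gap between Proposition~\ref{prop:adaptive} and Theorem~\ref{th:upper} for adaptive rules.
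The best fixed order for~\eqref{prob} while the signs are still changing is also unknown.

\appendix
\section{The sampling inequality}\label{app}
We combine random projection~\cite{jl}, as used in margin-based learning~\cite{av}, with the perceptron covering argument of Zhang~\cite{zhang}.

\begin{lemma}\label{lem:uniform}
Let $\Omega$ be a set of at most $4^\ell$ elements.
Let $\phi\colon\Omega\to\R^M$, with $M\le2^\ell$ and $\norm{\phi(\omega)}\le1$ for all $\omega$.
Draw $\omega_{\rho i}$ independently and uniformly from $\Omega$, for $1\le\rho,i\le n$.
With probability at least $1-n^{-3}$, the following holds for all vectors $a_i$ of norm at most one, in any dimension, and all matrices $U_\rho$ of Frobenius norm at most one.
If $Y_{\rho i}(\omega)=\ip{a_i}{U_\rho\phi(\omega)}$, then
\[
S=\sum_{\rho,i}Y_{\rho i}(\omega_{\rho i})^2
\qquad\text{and}\qquad
\bar S=\frac1{|\Omega|}\sum_{\rho,i,\omega}Y_{\rho i}(\omega)^2
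\]
satisfy $S\le C\bar S+Cn\ell^3$ and $\bar S\le CS+Cn\ell^3$.
\end{lemma}

\begin{proof}
\emph{Covering.} Fix $\gamma\in[1/n,1]$.
We construct a set of at most $\exp(Cn\ell^2/\gamma^2)$ arrays, independent of the sample, such that every admissible array $Y$ is entrywise within $\gamma/4$ of one of them.

Consider the vectors $a_i$, the vectors $U_\rho\phi(\omega)$ and the columns of the matrices $U_\rho$. There are $2^{O(\ell)}$ of them.
The Johnson--Lindenstrauss lemma gives a linear map $\Pi$ into a space of fixed dimension $k=O(\ell/\gamma^2)$ such that
\[
|\ip{\Pi u}{\Pi u'}-\ip u{u'}|\le\frac\gamma{12}\norm u\norm{u'}
\]
for any two of them, possibly equal.
In particular, $\norm{\Pi a_i}\le2$ and $\norm{\Pi U_\rho}_F\le2$.
Replace $\Pi a_i$ by a nearest point $\hat a_i$ of a fixed $(\gamma/24)$-net of the ball of radius $2$.
This changes each entry by at most another $\gamma/12$.
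There are at most $(C/\gamma)^{kn}\le\exp(Cn\ell^2/\gamma^2)$ choices for the vectors $\hat a_i$.

Fix these vectors and an index $\rho$. The matrices $\Phi_{i\omega}=\hat a_i\phi(\omega)^T$ have Frobenius norm at most $2$.
Start from $\hat U=0$.
As long as $|\ip{\Pi U_\rho-\hat U}{\Phi_{i\omega}}|>\gamma/12$ for some $(i,\omega)$, add $\pm(\gamma/48)\Phi_{i\omega}$ to $\hat U$, with the sign of that inner product.
Each addition lowers $\norm{\Pi U_\rho-\hat U}_F^2$ by at least $\gamma^2/576$.
So there are at most $2304/\gamma^2$ additions, each with at most $2n|\Omega|$ options.
The final matrix $\hat U_\rho$ therefore has at most $\exp(C\ell/\gamma^2)$ possible values.
The arrays $\hat Y_{\rho i}(\omega)=\ip{\hat U_\rho}{\Phi_{i\omega}}$ form the required set.

\emph{Counting large entries.}
Let $F(\gamma)$ be the number of pairs $(\rho,i)$ with $|Y_{\rho i}(\omega_{\rho i})|\ge\gamma$.
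Let $\bar F(\gamma)$ be the number of triples $(\rho,i,\omega)$ with $|Y_{\rho i}(\omega)|\ge\gamma$, divided by $|\Omega|$.

A sum $G$ of independent indicators with mean $\mu$ satisfies $\mathbb Ee^{G}\le e^{2\mu}$ and $\mathbb Ee^{-G}\le e^{-\mu/2}$.
Hence $G\le2\mu+t$ and $\mu\le2G+2t$, except with probability $2e^{-t}$.
Apply this to the indicators of $|\hat Y_{\rho i}(\omega_{\rho i})|\ge3\gamma/4$, for every array of the cover and every $\gamma=2^{-j}\in[1/n,1]$.
Taking $t=Cn\ell^2/\gamma^2$ with $C$ large, the total failure probability is at most $n^{-3}$.
An entry with $|Y|\ge\gamma$ has $|\hat Y|\ge3\gamma/4$, and this in turn implies $|Y|\ge\gamma/2$.
So, for all admissible $Y$ and all these $\gamma$,
\begin{equation}\label{counts}
F(\gamma)\le2\bar F(\gamma/2)+\frac{Cn\ell^2}{\gamma^2},\qquad
\bar F(\gamma)\le2F(\gamma/2)+\frac{Cn\ell^2}{\gamma^2}.
\end{equation}

\emph{Summing over scales.} For $|u|\le1$, with sums over the same values of $\gamma$,
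\[
u^2\le\frac4{n^2}+4\sum_\gamma\gamma^2\,\mathbf 1\{|u|\ge\gamma\},
\qquad
\sum_\gamma\gamma^2\,\mathbf 1\{|u|\ge\gamma/2\}\le6u^2.
\]
Multiplying~\eqref{counts} by $\gamma^2$ and summing over the $O(\ell)$ scales proves both inequalities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Some placement fails to be injective with probability at most $n^3/N\le n^{-3}$.
Let $\Omega=\{1,\dots,N\}\times\{N+1,\dots,2N\}$ and $\omega_{\rho i}=(s_{\rho i},s'_{\rho i})$.
Write $h(s)=(h_J(s))_J$, so that $\norm{h(s)}^2=\ell$.
Apply Lemma~\ref{lem:uniform} to the three maps that send $(s,s')$ to
\[
h(s)-h(s'),\qquad h(s),\qquad h(s'),
\]
each divided by $2\sqrt\ell$.
The total failure probability is at most $4n^{-3}\le1/n$.
Undoing the normalization turns the additive term into $Cn\ell^4$.

Fix $a_1,\dots,a_n$ and regard a family $v$ as the matrix with columns $v_J$.
For the $j$th unnormalized map, let $S^j_\rho(v)$ and $\bar S^j_\rho(v)$ be the contributions of round $\rho$ to $S$ and $\bar S$. Define
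\[
\Lambda_\rho=1+\max_{\norm v\le1}\bigl(\bar S^1_\rho(v)-CS^1_\rho(v)\bigr)
+\sum_{j=2,3}\ \max_{\norm v\le1}\bigl(S^j_\rho(v)-C\bar S^j_\rho(v)\bigr),
\]
where $C$ is the constant of Lemma~\ref{lem:uniform}.
Each maximum is non-negative.
The lemma allows a different matrix in each round, so applying it to the maximizers gives~\eqref{budget}.

We have $\bar S^2_\rho(v)+\bar S^3_\rho(v)=2X(v)$, and~\eqref{samp2} follows by homogeneity.
The means of $\ip{a_i}{v(s)}$ over the two halves of $\{1,\dots,2N\}$ are opposite.
Expanding the square therefore gives $\bar S^1_\rho(v)\ge2X(v)$, and~\eqref{samp1} follows in the same way.
\end{proof}

\end{document}
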